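# Who rejects their own offer? Social preferences and moral concerns in the Ultimatum game under arbitrary beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juan-Bartroli and Rivero-Wildemauwe (2025) characterize optimal play in the Ultimatum Game for an individual with spite $\alpha$ and degree of morality $\kappa$. They assume smooth beliefs, a concave objective and no concern for being ahead ($\beta=0$). We extend their characterization to arbitrary beliefs, any continuous, strictly increasing and concave utility of money, and all parameters with $0<\kappa<1$ and $\beta<1-\kappa$. One cutoff in $\kappa$, monotone in $\alpha$ and $\beta$, separates those who would reject their own offer from those who would not. We then find the exact extent of this behavior. It is optimal for some beliefs and some utility of money if and only if $\alpha>0$, $\kappa+2\beta<1$ and $\kappa\le\alpha(1-e^{-r})/r$, where $r=(1-\kappa+2\alpha)/(1-\kappa-2\beta)$. Every type strictly inside this frontier also behaves in this way in an equilibrium of a suitable population, where beliefs are correct.

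**JEL codes:** C78, D64, D81, D91

## 1 Introduction

People who bargain often find themselves on both sides of the table. A trader buys one day and sells the next, and a manager who sets wages also negotiates his own. The Ultimatum Game (UG) of Güth et al. (1982), played before roles are assigned, lets us compare what a person offers with what he demands.

Juan-Bartroli and Rivero-Wildemauwe (2025), henceforth JR, study this comparison for an individual who dislikes being behind and who also asks what would happen if others copied his strategy. Their main result, their Proposition 1, divides preferences into three regions, in which the offer lies above, at, or below the rejection threshold. We call a strategy of the last kind *self-rejecting*.

That result requires smooth beliefs supported below the equal split, a concave objective, and indifference to being ahead. These conditions exclude beliefs with a mass point at the equal split, as well as the point estimates for all three types that JR obtain from the data. Two features of the regions also rest on numerical examples: the boundaries appear to be monotone, and the self-rejecting region appears to be small.

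**Results:** We allow arbitrary beliefs, any continuous, strictly increasing and concave utility of money, and all parameters with $0<\kappa<1$ and $\beta<1-\kappa$.

First, we characterize the optimal strategies in this generality (Proposition 1). Self-rejection is governed by one cutoff in $\kappa$, which is continuous, nondecreasing in $\alpha$ and nonincreasing in $\beta$. This proves one of the monotonicity properties left open in JR's footnote 20. The other can fail, and one case of their proposition then needs an extra condition (Corollary 1).

Second, we find the model's predictions when beliefs are unobserved. For $\alpha\ge0$, Proposition 2 lists exactly the strategies that can be optimal for someone who expects the equal split to be accepted. Proposition 3, our main result, gives in closed form the exact set of types for whom self-rejection can be optimal. When $\beta=0$, self-rejection requires $\kappa<\min\{1/3,\,(1-1/e)\alpha\}$, and neither constant can be lowered.

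Third, requiring correct beliefs does not move this frontier. Appendix B shows this for heterogeneous populations. It also proves that equilibria exist and gives a condition under which they all involve rejections.

**Related literature:** The preferences combine inequity aversion (Fehr and Schmidt, 1999) with universalization (Alger and Weibull, 2013), as in Alger et al. (2020) and van Leeuwen and Alger (2024). Alger and Weibull (2012) compute the symmetric equilibria of the UG between identical moral players, and JR add spite to that analysis. Capraro (2018) compares social and moral motives in the UG under a different notion of morality.

Closest to our work is JR. The model and the three regions are theirs, and our Lemma 1 follows their comparison of two candidate strategies. They also obtain a cutoff in $\kappa$ under their assumptions. The equalizing distribution behind Propositions 2 and 3 adapts a device from robust pricing and auction theory (Bergemann and Schlag, 2008; Syrgkanis and Tardos, 2013). Our comparative statics use single-crossing arguments in the manner of Milgrom and Shannon (1994). Appendix B uses the distributional approach of Mas-Colell (1984) and rules out ties as in existence proofs for auctions (Athey, 2001).

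**Outline:** Section 2 sets up the model and Section 3 states the results. Section 4 applies them to JR's estimates, and Section 5 closes. Appendix A proves the results of Section 3, and Appendix B treats equilibrium.

## 2 Theoretical Framework

### 2.1 The Ultimatum Game

The pie has size $w>0$, and $h=w/2$ is the equal split. Before learning his role, the individual chooses an offer $x_1\in[0,w]$ and a threshold $x_2\in[0,w]$. As responder, he accepts an offer $y$ if and only if $y\ge x_2$. The two roles are equally likely. The strategy is self-rejecting if $x_1<x_2$.

His beliefs consist of a probability measure $F$ on $[0,w]$ for the opponent's offer, and a distribution function $G$ on $[0,w]$ for the opponent's threshold. Both are arbitrary unless stated otherwise.

### 2.2 Preferences

The individual values money by a function $v$. His *type* $\theta=(\alpha,\beta,\kappa)$ lists his aversion to being behind (spite), his aversion to being ahead, and his degree of morality. Two assumptions hold throughout.

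**Assumption 1.** *The function $v:[0,w]\to\mathbb R$ is continuous, strictly increasing and concave, with $v(0)=0$.*

**Assumption 2.** *Types satisfy $\alpha\in\mathbb R$, $0\le\kappa<1$ and $\beta<1-\kappa$.*

Write $a^+=\max\{a,0\}$ and
$$S(x)=v(w-x)+v(x),\qquad D(x)=v(w-x)-v(x).$$
Apart from the moral term, an agreement that gives the individual $y$ is worth
$$m(y)=(1-\kappa)v(y)-\alpha D(y)^+-\beta\,(-D(y))^+ .$$
Put $M(x)=m(w-x)$. Dropping a common factor $1/2$, expected utility is
$$u(x_1,x_2)=M(x_1)G(x_1)+\int_{[x_2,w]}m\,dF+\kappa\,\mathbf 1_{\{x_1\ge x_2\}}S(x_1).\tag{1}$$
For $\beta=0$ and beliefs supported on $[0,h]$, this is JR's equation (2).

The condition $\beta<1-\kappa$ says that receiving at least half is better than disagreement. We characterize behavior for $\kappa>0$, since at $\kappa=0$ the two roles are separate problems. At $\kappa=1$, which JR also allow, $(h,h)$ is optimal under their restrictions $\beta=0\le\alpha$.

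## 3 Theoretical Results

### 3.1 Preliminary Analysis

**Definition 1** (*Reservation offer*). The loss from accepting $y\in[0,h]$ is $\ell(y)=\alpha D(y)-(1-\kappa)v(y)$. If $\alpha>0$, then $\ell$ is strictly decreasing and $t\in(0,h)$ denotes its zero. If $\alpha\le0$, set $t=0$.

Thus $m<0$ on $[0,t)$, $m(t)\ge0$, and $m>0$ on $(t,w]$. JR denote $t$ by $\underline{x_2}$.

**Definition 2** (*Values of an offer*). Let
$$A(x)=M(x)G(x),\qquad L(x)=\int_{[x,t)}\ell\,dF,\qquad V(x)=A(x)+\kappa S(x)-L(x),$$
with $L(x)=0$ for $x\ge t$. Let $A^*=\max_{[0,h]}A$, $V^*=\sup_{[0,w]}V$ and $\Gamma=V^*-A^*$.

Here $A(x)$ is the return from proposing $x$. Being willing to accept $x$ as well earns $\kappa S(x)$ and costs $L(x)$.

**Definition 3** (*Equivalence*). Two strategies are equivalent if they make the same offer, respond alike to that offer, and respond alike to $F$-almost every $y$ with $m(y)\ne0$.

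**Lemma 1.** *Let $\kappa>0$. Then $\sup u=\int m^+dF+\max\{A^*,V^*\}$. Up to equivalence, the optimal strategies are:*

- *if $\Gamma\ge0$, the strategies $(x,\min\{x,t\})$ where $x$ maximizes $V$;*
- *if $\Gamma\le0$, the strategies $(z,t)$ where $z$ maximizes $A$ on $[0,h]$. Every such $z$ is then below $t$.*

The next lemma takes the place of concavity of the objective.

**Lemma 2.** *$\Gamma$ is continuous in the type, nonincreasing in $\alpha$, nondecreasing in $\beta$, and strictly increasing in $\kappa$.*

The last claim is not immediate. A higher $\kappa$ rewards accepting one's own offer, but it also raises $L$, because it reduces the weight of money relative to spite.

### 3.2 The optimal strategy

**Proposition 1.** *Fix $v$, $F$ and $G$. There is a continuous function $\tilde\kappa(\alpha,\beta)\ge0$, nondecreasing in $\alpha$ and nonincreasing in $\beta$, such that the following holds, up to equivalence, for every type with $\kappa>0$.*

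- *If $\kappa>\tilde\kappa(\alpha,\beta)$, the optimal strategies are those whose offer $x$ maximizes $V$ and which equal $(x,t)$ when $x\ge t$ (Region 1) and $(x,x)$ when $x<t$ (Region 2).*
- *If $\kappa<\tilde\kappa(\alpha,\beta)$, the optimal strategies are $(z,t)$, where $z$ maximizes $A$ on $[0,h]$. All are self-rejecting (Region 3).*
- *If $\kappa=\tilde\kappa(\alpha,\beta)$, the optimal strategies are those of both families.*

*An optimal strategy exists whenever $F$ has no atom in $[0,t)$.*

To compare this with JR, let $P(x)=v(w-x)G(x)$, let $x_s$ be its largest maximizer on $[0,h]$, and put $\bar\alpha=v(x_s)/D(x_s)\in[0,\infty]$. Their concavity assumption makes $A+\kappa S$ strictly single-peaked on $[0,h]$. Whenever it is so, call its peak $\tilde x_1$ and put $\tilde\alpha(\kappa)=(1-\kappa)v(\tilde x_1)/D(\tilde x_1)$.

**Corollary 1.** *Let $\beta=0$, $\alpha\ge0$, $\kappa>0$ and $G(h)=1$.*

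*(i) Suppose $A+\kappa S$ is strictly single-peaked on $[0,h]$. Up to equivalence, the optimal strategy is $(\tilde x_1,t)$ if $\alpha\le\tilde\alpha(\kappa)$. If $\alpha>\tilde\alpha(\kappa)$ and $\kappa>\tilde\kappa(\alpha,0)$, every optimal strategy is equivalent to one with $x_1=x_2\in[\tilde x_1,t]$.*

*(ii) If the support of $F$ contains $[0,h]$, then $\tilde\kappa(\alpha,0)>0$ if and only if $\alpha>\bar\alpha$.*

*(iii) For every differentiable, strictly concave $v$, there are a smooth concave $G$ and a $\kappa\in(0,1)$ with $\tilde\alpha(\kappa)>\bar\alpha$.*

Together with Proposition 1, parts (i) and (ii) recover JR's regions. Since $\bar\alpha=\tilde\alpha(0)$, part (iii) shows that $\tilde\alpha$ need not be decreasing. It also shows that their statement needs an amendment. They assign $x_1=x_2$ to everyone with $\alpha>\bar\alpha$ and $\kappa>\tilde\kappa$, but an individual with $\bar\alpha<\alpha<\tilde\alpha(\kappa)$ chooses $x_1>x_2$. The condition $\alpha>\tilde\alpha(\kappa)$ must be added to that case.

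### 3.3 Predictions when beliefs are unobserved

On $[0,h]$, define
$$B(x)=M(x)+\kappa S(x)=(1-\beta)v(w-x)+(\kappa+\beta)v(x).$$
This is the utility of transferring $x$ in the Dictator Game (DG). Let $d$ and $d_0$ be the smallest maximizers of $B$ and $M$ on $[0,h]$.

**Definition 4** (*Required mass*). For $\kappa>0$ and $z\in[0,h]$, let $T(z)=\max_{[z,h]}B-M(z)$, which is at least $\kappa S(z)$. For $0<s\le T(z)$, put
$$\xi_z(s)=\max\{x\in[z,h]:B(x)\ge M(z)+s\},\qquad I(z)=\int_0^{T(z)}\frac{ds}{\ell(\xi_z(s))^+},$$
with $1/0=\infty$.

Intuitively, someone who offers $z$ and would reject it could instead move his offer and threshold to a common value. Only the prospect of having to accept low offers deters him. The number $I(z)$ is the least probability of low offers that deters all such moves at once.

**Proposition 2.** *Fix $v$ and a type with $\alpha\ge0$ and $\kappa>0$. Consider the strategies*

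*(a) $(x,\min\{x,t\})$ with $d\le x\le h$;*

*(b) $(z,t)$ with $d_0\le z\le h$ and $I(z)\le1$, all of which are self-rejecting.*

*Each is optimal for some beliefs with $G(h)=1$. Conversely, under such beliefs every optimal strategy is equivalent to one of them. Under arbitrary beliefs, every optimal self-rejecting strategy is equivalent to one in (b).*

Our main result removes the dependence on $v$ as well.

**Proposition 3.** *Fix a type with $\kappa>0$. A self-rejecting strategy is optimal for some $v$ and some beliefs if and only if*
$$\alpha>0,\qquad \kappa+2\beta<1,\qquad \kappa\le\alpha\,\frac{1-e^{-r}}{r},\quad\text{where } r=\frac{1-\kappa+2\alpha}{1-\kappa-2\beta}.\tag{2}$$
*If (2) holds strictly, there are a smooth, strictly concave $v$ and beliefs with smooth positive densities on $[0,h]$ for which optimal strategies exist and are all self-rejecting.*

The frontier therefore cannot be improved by restricting attention to smooth beliefs.

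### 3.4 Relation with experimental results

Çelen et al. (2017) find that responders are more willing to accept offers at least as generous as their own. JR account for this by a sufficiently high $\kappa$, where the required level depends on beliefs. Proposition 3 supplies levels that suffice for all beliefs.

**Corollary 2.** *For $\kappa>0$, optimal self-rejection requires $\kappa<\alpha$ and $3\kappa+2\beta<1$. If $\beta=0$, it requires $\kappa<\min\{1/3,\,(1-1/e)\alpha\}$, and neither constant can be lowered.*

Thresholds also correlate positively with measures of morality (Kimbrough and Vostroknutov, 2016; Capraro and Rodriguez-Lara, 2025). JR's Corollary 2 derives the corresponding comparative statics for $\beta=0$ and $\alpha<\bar\alpha$, under concavity. They hold more widely.

**Corollary 3.** *Fix $\alpha,\beta\ge0$. Suppose $G(h)=1$ and $F$ has no atom below $h$. For each $\kappa>0$, select among the optimal strategies in Proposition 1 one with the largest offer. The offer is nondecreasing in $\kappa$. The threshold is nondecreasing on each of the intervals $\kappa<\tilde\kappa$ and $\kappa>\tilde\kappa$.*

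## 4 Types of punishers

Table 1 applies the results to JR's three-type model. The parameters, the DG transfer $d$ and the reservation offer $t$ come from their Table 2, which uses $v(x)=\ln(1+x)$ and $w=58.8$.

**Table 1.** Estimated types and the frontier (2).

| Type | $\alpha$ | $\beta$ | $\kappa$ | $\alpha(1-e^{-r})/r$ | $d$ | $t$ |
|---|---|---|---|---|---|---|
| 1 | 0.13 | 0.22 | 0.26 | 0.038 | 22.10 | 0.85 |
| 2 | −0.02 | −0.08 | 0.22 | not needed | 6.17 | 0 |
| 3 | 0.28 | −0.30 | 0.19 | 0.179 | 0 | 1.81 |

All three types violate (2). At these point estimates, none would reject his own offer, whatever his beliefs and his utility of money. For Type 3 this needs the exact frontier, since the simpler bounds of Corollary 2 are inconclusive. His margin is, however, smaller than the reported standard error of $\kappa$, which is 0.02.

Proposition 2 also separates the two punishing types when the equal split is expected to be accepted. Type 1 has $d>t$, so he is in Region 1 for all such beliefs. Type 3 has $d=0$, so every threshold in $[0,t]$ is optimal for some such beliefs.

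## 5 Conclusions

JR's classification of optimal play extends to arbitrary beliefs and to all types with $0<\kappa<1$ and $\beta<1-\kappa$. Beliefs determine where the cutoff for self-rejection lies, and condition (2) says exactly how far it can move. Someone who strictly prefers a threshold above his own offer thus reveals a restriction on his preferences, even if his beliefs and risk attitude are unknown. The boundary between Regions 1 and 2 is less tractable: we describe it by a single curve only in the setting of Corollary 1(i).

## Appendix A. Mathematical proofs

We use four elementary facts.

**(F1)** $S$ is concave and symmetric about $h$. Hence it is nondecreasing on $[0,h]$, and $v(w)\le S\le S(h)$ on $[0,w]$. The function $L(x)=\int_{[x,h]}\ell^+dF$ is nonincreasing and left-continuous.

**(F2)** On $[0,h]$ we have $M(x)=(1-\kappa)v(w-x)-\beta D(x)>0$, because $0\le D(x)\le v(w-x)$ and $\beta<1-\kappa$. So $A$ is upper semicontinuous there and $A^*$ is attained. Moreover $D/M$ is nonincreasing on $[0,h]$, since for $x<h$
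$$\frac{M(x)}{D(x)}=\frac{1-\kappa}{1-v(x)/v(w-x)}-\beta .$$

**(F3)** On $[0,h]$, both $M$ and $B$ have the form $a\,v(w-x)+b\,v(x)$ with $a>0$. Such a function is concave if $b\ge0$ and strictly decreasing if $b<0$. So $M$ is nonincreasing on $[d_0,h]$, and $B$ is nonincreasing on $[d,h]$.

**(F4)** If $\alpha\ge0$ and $x>h$, then $M(x)<M(h)$, and so $V(x)<B(h)$. If also $G(h)=1$, then $B(h)=V(h)$.

**Proof of Lemma 1.** Let $R=\int m^+dF$. The middle term of (1) equals $R$ minus the integral of $|m|$ over the offers that the thresholds $x_2$ and $t$ treat differently.

Fix $x_1$. Among thresholds $x_2\le x_1$, the best is $\min\{x_1,t\}$, uniquely up to equivalence, and it yields $R+V(x_1)$. A threshold $x_2>x_1$ yields at most $R+A(x_1)$. If $x_1\ge t$, this bound is strictly below $R+V(x_1)$. If $x_1<t$, it is attained by $x_2=t$, uniquely up to equivalence.

This gives the formula for $\sup u$. Finally, a maximizer $z\ge t$ of $A$ on $[0,h]$ has $V(z)=A^*+\kappa S(z)>A^*$, which is impossible when $\Gamma\le0$. The list of optimal strategies follows. ∎

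**Proof of Lemma 2.** Both $A(x)$ and $V(x)$ are Lipschitz in the type, uniformly in $x$, so $\Gamma$ is continuous. Raising $\alpha$ leaves $A^*$ unchanged and weakly lowers $V$.

Now compare $\theta=(\alpha,\beta,\kappa)$ with a type $\theta'=(\alpha,\beta+b,\kappa+k)$, where $b,k\ge0$. Primes mark objects at $\theta'$. We have
$$A'=A-kP-bD^+G,\qquad L'\le L+k\,v(t').$$
The second relation holds because $\ell'=\ell+kv$ and $(\ell')^+$ vanishes above $t'$. Put $\delta=k\,[v(h)-v(t')]$, which is positive when $k>0$. It suffices to show, for every $x\in[0,w]$, that
$$\Gamma'\ge V(x)-A^*+\delta.\tag{3}$$
Let $z$ maximize $A'$ on $[0,h]$.

*Case $x\le z$.* By (F1),
$$\Gamma'\ge\kappa'S(z)-L'(z)\ge\kappa'S(x)-L'(x)\ge\kappa S(x)-L(x)+\delta .$$
Since $A(x)\le A^*$, this gives (3).

*Case $x>z$.* We claim that
$$D(z)G(z)\ge D(x)^+G(x).\tag{4}$$
This is clear if $x\ge h$. If $x<h$, write $DG=A'\cdot(D/M')$, and use $A'(z)\ge A'(x)\ge0$ together with (F2).

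From (4) and $P(z)\ge D(z)G(z)$ we get
$$S(x)-P(x)+P(z)\ge S(x)-G(x)\min\{v(x),v(w-x)\}\ge\max\{v(x),v(w-x)\}\ge v(h).$$
Therefore
$$\begin{aligned}\Gamma'&\ge V'(x)-A'(z)\\&\ge V(x)-A(z)+k\,[S(x)-P(x)+P(z)-v(t')]+b\,[D(z)G(z)-D(x)^+G(x)]\\&\ge V(x)-A^*+\delta.\end{aligned}$$
Taking the supremum over $x$ in (3) gives $\Gamma'\ge\Gamma+\delta$. ∎

**Proof of Proposition 1.** For $\beta<1$, let $\bar\kappa=\min\{1,1-\beta\}$ and
$$\tilde\kappa(\alpha,\beta)=\sup\big(\{0\}\cup\{\kappa\in[0,\bar\kappa):\Gamma(\alpha,\beta,\kappa)<0\}\big).$$
By Lemma 2, $\Gamma$ has the sign of $\kappa-\tilde\kappa$ for $\kappa\in(0,\bar\kappa)$, and $\tilde\kappa$ is monotone as claimed. Lemma 1 then gives the three cases.

We turn to continuity. If $0\le c<\tilde\kappa$, then $\Gamma(\alpha,\beta,c)<0$. This persists near $(\alpha,\beta)$, so $\tilde\kappa\ge c$ nearby. Likewise, if $\tilde\kappa<c<\bar\kappa$, then $\tilde\kappa\le c$ nearby. If $\tilde\kappa=\bar\kappa$, upper semicontinuity follows from the continuity of the upper bound $\bar\kappa$.

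If $F$ has no atom in $[0,t)$, then $L$ is continuous. Since $M\ge0$ on $[0,w-t]$, the function $V$ is upper semicontinuous there. For $x>w-t$ we have $V(x)\le\kappa S(x)\le V(h)$. So $V^*$ is attained, and an optimal strategy exists. ∎

**Proof of Corollary 1.** By (F4), only offers in $[0,h]$ matter.

(i) The condition $\alpha\le\tilde\alpha(\kappa)$ means $t\le\tilde x_1$. In that case $V\le A+\kappa S$, with equality at $\tilde x_1$. So $\tilde x_1$ is the unique maximizer of $V$, and $\Gamma>0$. If instead $t>\tilde x_1$, then $V$ is strictly increasing on $[0,\tilde x_1]$ and strictly decreasing on $[t,h]$. Proposition 1 gives the claim.

(ii) By Lemma 2, $\tilde\kappa>0$ if and only if $\Gamma<0$ at $\kappa=0$. There $A=P$ on $[0,h]$, and $\alpha\le\bar\alpha$ means $t\le x_s$. If $t\le x_s$, then $V(x_s)=A^*$ and $\Gamma\ge0$. Otherwise pick $c\in(x_s,t)$. On $[0,c]$ we have $V\le A^*-L(c)<A^*$. On $[c,h]$ we have $V\le\max_{[c,h]}P<A^*$. Hence $\Gamma<0$.

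(iii) Since $2v(h)>v(w)$, we can fix $\kappa<1$ with $B(h)>B(0)$. Then $d>0$. Also $d<h$, because $B$ has a negative derivative at $h$. Take $\varepsilon\in(0,d)$ and a smooth concave $G$ with $G(0)=0$ and $G(\varepsilon)=1$.

The function $P$ is concave, being a product of nonnegative concave functions that move in opposite directions. So $A+\kappa S$ is strictly concave on $[0,h]$. It is at most $B$, with equality at $d$, so $\tilde x_1=d$. Thus $\tilde\alpha(\kappa)$ is positive and independent of $\varepsilon$. Meanwhile $x_s\le\varepsilon$, so $\bar\alpha\to0$ as $\varepsilon\to0$. ∎

**Proof of Proposition 2.** We establish four claims.

*Claim 1: If $G(h)=1$, every maximizer $x$ of $V$ lies in $[d,h]$.* By (F4), $x\le h$. Also $G(x)>0$, since otherwise $V(x)\le\kappa S(x)<V(h)$. If $x<d$, then (F1) and (F2) give the contradiction
$$V(d)-V(x)\ge G(x)[M(d)-M(x)]+\kappa[S(d)-S(x)]\ge G(x)[B(d)-B(x)]>0.$$

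*Claim 2: Each strategy in (a) is optimal for some beliefs with $G(h)=1$.* Let $G=\mathbf 1_{[x,w]}$ and let $F$ be the point mass at $h$. Then $L=0$, so $\Gamma>0$. We have $V=\kappa S$ on $[0,x)$ and $V=B$ on $[x,h]$. By (F1), (F3) and (F4), $x$ maximizes $V$.

*Claim 3: Under any beliefs, the offer $z$ of an optimal self-rejecting strategy satisfies $z\ge d_0$ and $I(z)\le1$.* By Lemma 1, $z<t$ and $A(z)=A^*\ge V^*$. Since $V(h)>0$, we have $G(z)>0$. For $x\in[z,h]$,
$$M(z)G(z)\ge A(x)\ge M(x)G(z).$$
So $M(x)\le M(z)$, which shows $z\ge d_0$. It also follows that
$$A(x)-A(z)\ge G(z)[M(x)-M(z)]\ge M(x)-M(z).$$
Combining this with $V(x)\le A(z)$ gives
$$L(x)\ge B(x)-M(z)\qquad\text{for all }x\in[z,h].\tag{5}$$
In particular, $L(z)\ge T(z)$.

For $0<s\le L(z)$, let $q(s)=\max\{x\in[z,h]:L(x)\ge s\}$. This exists by (F1), and $q(s)<t$. For $x\in[z,h]$, we have $q(s)\ge x$ if and only if $s\le L(x)$. Hence $q$ carries Lebesgue measure on $(0,L(z)]$ to the measure $\ell\,dF$ on $[z,t)$. By (5), $q(s)\ge\xi_z(s)$ for $s\le T(z)$. Since $\ell$ is decreasing,
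$$1\ge F([z,t))=\int_0^{L(z)}\frac{ds}{\ell(q(s))}\ge I(z).$$

*Claim 4: Each strategy in (b) is self-rejecting and optimal for some beliefs with $G(h)=1$.* Since $I(z)$ is finite and $\xi_z$ is nonincreasing, $z\le\xi_z(s)<t$ for all $s$. Let $G=\mathbf 1_{[z,w]}$. Let $F$ be the image under $\xi_z$ of the measure $ds/\ell(\xi_z(s))$ on $(0,T(z)]$, plus an atom of size $1-I(z)$ at $h$.

For $x\in[z,h]$, $L(x)$ is then the length of $\{s:\xi_z(s)\ge x\}$, which is at least $B(x)-M(z)$. So $V\le M(z)$ on $[z,h]$. The same bound holds below $z$ by (F1), and above $h$ by (F4). By (F3), $A^*=A(z)=M(z)$. Thus $\Gamma\le0$, and $(z,t)$ is optimal.

The proposition follows from the four claims and Lemma 1. ∎

For the last part of Proposition 3 we need an approximation result.

**Lemma 3.** *Fix a type with $\alpha\ge0$. Suppose $\Gamma<0$ for some $v$, some $F$ without atoms below $h$, and $G\equiv1$. Let $v_n\to v$ uniformly, $F_n\to F$ weakly, and $G_n(x)\to1$ for all $x>0$. Then $\Gamma_n<0$ for large $n$.*

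*Proof.* The functions $M_n$, $B_n$ and $\ell_n^+$ converge uniformly, and weak convergence gives $L_n\to L$ pointwise. The latter convergence is uniform, because the $L_n$ are monotone and $L$ is continuous. We have $V_n\le B_n-L_n$ on $[0,h]$, and $V_n<B_n(h)$ above $h$. So $\limsup V_n^*\le V^*$. Also $\liminf A_n^*\ge\max_{[0,h]}M=A^*$. ∎

**Proof of Proposition 3.** On $[0,h]$,
$$M=\tfrac{1-\kappa}{2}S+\tfrac{1-\kappa-2\beta}{2}D,\qquad \ell=\tfrac{1-\kappa+2\alpha}{2}D-\tfrac{1-\kappa}{2}S.\tag{6}$$
When $\alpha>0$ and $\kappa+2\beta<1$, we have $r>0$, and (6) gives
$$rB-\ell=\tfrac12\,[\,r(1+\kappa)+1-\kappa\,]\,S.\tag{7}$$
So $rB-\ell$ is nondecreasing on $[0,h]$, and it is constant if $v$ is linear.

*Necessity.* Let $z$ be the offer of an optimal self-rejecting strategy. Then $z<t$, so $\alpha>0$. If $\kappa+2\beta\ge1$, then (6) gives $M(z)\le M(h)$, and (5) at $x=h$ gives $0\ge\kappa S(h)$. This is false, so $\kappa+2\beta<1$.

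Let $0<s\le\kappa S(z)$ and $y=\xi_z(s)$. By the proof of Claim 3, $z\le y<t<h$. Continuity of $B$ then gives $B(y)=M(z)+s=B(z)-\kappa S(z)+s$. Using (7) and $\ell(z)\le\alpha S(z)$,
$$0<\ell(y)\le\ell(z)+r\,[B(y)-B(z)]\le(\alpha-r\kappa)S(z)+rs.$$
Letting $s\to0$ shows that $\alpha\ge r\kappa$. By Claim 3,
$$1\ge I(z)\ge\int_0^{\kappa S(z)}\frac{ds}{(\alpha-r\kappa)S(z)+rs}.$$
The integral diverges if $\alpha=r\kappa$. So $\alpha>r\kappa$ and
$$\frac1r\ln\frac{\alpha}{\alpha-r\kappa}\le1.\tag{8}$$
This is the last inequality in (2).

*Sufficiency.* Assume (2), so that $\alpha>r\kappa$ and (8) holds. Take $v(x)=x$. Then $S\equiv w$, and $M$ and $B$ are strictly decreasing on $[0,h]$. Hence $d_0=0$, $T(0)=\kappa w$ and $\ell(0)=\alpha w$. Since (7) is constant,
$$\ell(\xi_0(s))\ge(\alpha-r\kappa)w+rs>0 .$$
So $I(0)$ is at most the left side of (8). By Claim 4, $(0,t)$ is optimal for $G\equiv1$ and a suitable $F$. Because $\xi_0(s)<h$, we have $B(\xi_0(s))=M(0)+s$. Thus $\xi_0$ is injective, and $F$ has no atom below $h$.

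*The strict case.* If (2) holds strictly, it also holds for a type with slightly larger $\kappa$. Take the beliefs just constructed for that type. By Lemma 2, they give $\Gamma<0$ for the original type. Now apply Lemma 3 with $v_n(x)=x-x^2/(nw)$ for $n\ge3$, and with weak approximations of both beliefs by smooth positive densities on $[0,h]$. For large $n$ we get $\Gamma_n<0$, and Lemma 1 concludes. ∎

**Proof of Corollary 2.** The function $(1-e^{-r})/r$ is decreasing and less than $\min\{1,1/r\}$. Also $\alpha/r<(1-\kappa-2\beta)/2$. So (2) implies the first two bounds. If $\beta=0$, then $r>1$, which gives $\kappa<(1-1/e)\alpha$.

For sharpness, keep $\beta=0$. If $\kappa<1/3$ and $\alpha\to\infty$, then $\alpha(1-e^{-r})/r\to(1-\kappa)/2>\kappa$. If $\kappa=c\alpha$ with $0<c<1-1/e$ and $\alpha\to0$, then $r\to1$. In both cases (2) eventually holds. ∎

**Proof of Corollary 3.** By (F4) we may work on $[0,h]$. Let $z(\kappa)$ and $x(\kappa)$ be the largest maximizers of $A$ and $V$. Write $V/(1-\kappa)=a_\kappa+Q_\kappa$, where
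$$a_\kappa=\frac{A}{1-\kappa},\qquad Q_\kappa(x)=\frac{\kappa S(x)}{1-\kappa}-\int_{[x,h]}\Big(\frac{\alpha D}{1-\kappa}-v\Big)^+dF .$$
Since $Q_\kappa$ is nondecreasing, $z(\kappa)\le x(\kappa)$.

Let $\kappa<\kappa'$. Then $Q_{\kappa'}-Q_\kappa$ is nondecreasing. Also $a_{\kappa'}=\lambda a_\kappa$, where
$$\lambda=1-\frac{\beta(\kappa'-\kappa)}{1-\kappa'}\cdot\frac DM$$
and $M$ is evaluated at $\kappa$. By (F2), applied to both types, $\lambda$ is nondecreasing with values in $(0,1]$. So for $y<x$,
$$a_{\kappa'}(x)-a_{\kappa'}(y)\ge\lambda(y)\,[a_\kappa(x)-a_\kappa(y)].$$
For $x=z(\kappa)$, the right side is nonnegative, so $z(\kappa')\ge z(\kappa)$. For $x=x(\kappa)$, it is at least $Q_\kappa(y)-Q_\kappa(x)\ge Q_{\kappa'}(y)-Q_{\kappa'}(x)$, so $x(\kappa')\ge x(\kappa)$.

The selected offer is $z(\kappa)$ below the cutoff and $x(\kappa)$ from the cutoff on, so it is nondecreasing. The threshold is $t$ below the cutoff and $\min\{x(\kappa),t\}$ above it, and $t$ is nondecreasing in $\kappa$. ∎

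## Appendix B. Equilibrium in the Ultimatum Game

A *population* consists of a common $v$ and a probability measure $\mu$ on a compact set $\Omega$ of types with $\alpha\ge0$ and $\kappa>0$. Opponents are drawn independently, and types are private.

A *credible equilibrium* is a joint distribution of types and strategies, with type marginal $\mu$, under which almost everyone meets two conditions. His strategy is optimal against the induced $F$ and $G$, and his threshold is $t$ or $\min\{x_1,t\}$. The second condition excludes threats to reject offers that are worth accepting. It implies $G(h)=1$.

**Proposition 4.**

*(i) Every population has a credible equilibrium.*

*(ii) Let $v$ be strictly concave and let $\bar t$ be the essential supremum of $t$. Suppose $\mu(d<\bar t\,)>0$ and $\mu(t>\bar t-\varepsilon)=o(\varepsilon)$ as $\varepsilon\downarrow0$. Then rejections have positive probability in every credible equilibrium.*

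*(iii) If a type with $\kappa>0$ satisfies (2) strictly, there is a population in which it has positive mass and is self-rejecting in every credible equilibrium.*

**Proof of (i).** Let actions be $(x,c)\in[0,h]\times\{0,1\}$. The action $(x,0)$ stands for the strategy $(x,t)$, and $(x,1)$ stands for $(x,\min\{x,t\})$. Let $\Sigma$ be the convex, weakly compact set of distributions of $(\theta,x,c)$ with marginal $\mu$. The induced beliefs depend weakly continuously on $\sigma\in\Sigma$, because $t$ is continuous in $\theta$.

*Step 1: Smoothed games.* With $\phi_n(s)=\min\{1,(1+ns)^+\}$, define
$$G^n(x)=\int\phi_n(x-y)\,dG(y),\qquad L^n(x)=\int\phi_n(y-x)\,\ell(y)^+dF(y),$$
$$W_n=M(x)G^n(x)+c\,[\kappa S(x)-L^n(x)].$$
The payoff $W_n$ is continuous in $(\theta,x,c,\sigma)$. Map $\sigma$ to the set of maximizers of $\int W_n(\cdot\,;\sigma)\,d\sigma'$ over $\sigma'\in\Sigma$. This correspondence has a closed graph and nonempty convex values. On a nonempty compact convex subset of a locally convex Hausdorff space, such a correspondence has a fixed point (Glicksberg, 1952).

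Call the fixed point $\sigma_n$. By measurable selection and continuity, every point of its support is a best reply for $W_n$. Pass to a subsequence with $\sigma_n\to\sigma$. From now on, $G^n$ and $L^n$ refer to $\sigma_n$, while $F$, $G$ and $L$ refer to $\sigma$.

*Step 2: The limit.* Each $(\theta,x,c)$ in the support of $\sigma$ is a limit of points $(\theta_n,x_n,c)$ in the supports of $\sigma_n$. With $L^n$ evaluated at $\theta_n$, the portmanteau theorem gives
$$\limsup G^n(x_n)\le G(x),\qquad \liminf L^n(x_n)\ge L(x+),$$
and, for $y<y'\le h$,
$$\liminf G^n(y')\ge G(y),\qquad \limsup L^n(y')\le L(y).$$
Also $G^n(h)=1$ and $L^n(h)=0$ for large $n$. Compare $(x_n,c)$ with both actions at $y'$, take limits, and let $y'\downarrow y$. Together with the comparison at $h$ and (F4), this yields
$$A(x)+c\,[\kappa S(x)-L(x+)]\ge\max\{A^*,V^*\}.$$
By Lemma 1, the strategy is optimal unless $c=1$, $x$ is an atom of $F$, and $\ell(x)>0$.

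*Step 3: The exceptions have probability zero.* Atoms are countable, so suppose that the exceptions at one atom $x_0$ have positive mass. Then there are $\eta,p>0$ with $x_0+\eta\le h$ such that, for each $\varepsilon\in(0,\eta/2)$, the open set
$$E=\{(\theta,x,1):\ |x-x_0|<\varepsilon,\ \ell_\theta(x_0+\eta)>\eta\}$$
has $\sigma(E)>2p$. For large $n$, we have $\sigma_n(E)>2p$ and $1/n<\varepsilon$.

Choose a point $(\theta,x,1)\in E$ in the support of $\sigma_n$ whose offer is at most a median of the offers in $E$. Offers in $[x,x_0+\varepsilon)$ then have mass at least $p$. Moving to $(x_0+2\varepsilon,1)$ lowers this individual's $L^n$ by at least $p\eta$, and it lowers neither $G^n$ nor $S$. If $\varepsilon$ is small, it changes $M$ by less than $p\eta$, by uniform continuity on $\Omega\times[0,h]$. This contradicts the best-reply property. Hence $\sigma$ is a credible equilibrium. ∎

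**Proof of (ii).** Suppose rejections have probability zero. By independence, there is $y_0$ such that almost all thresholds are at most $y_0$ and almost all offers are at least $y_0$.

If $y_0<\bar t$, almost every type with $t>y_0$ must play $(y_0,y_0)$. Then $y_0$ is an atom of $F$, so these types have $V(y_0+)>V(y_0)$, a contradiction.

Hence almost all offers are at least $\bar t$. Almost everyone then has threshold $t$ and $L=0$, and $G(\bar t-\varepsilon)=1-o(\varepsilon)$. For a type with $d<\bar t$, there is $\gamma>0$ such that $B(\bar t-\varepsilon)\ge B(\bar t)+\gamma\varepsilon$ for small $\varepsilon$. If $\kappa+\beta\ge0$, this follows from strict concavity of $B$. Otherwise it follows from concavity of $v$ and
$$B(\bar t-\varepsilon)-B(\bar t)\ge(1-\beta)[v(w-\bar t+\varepsilon)-v(w-\bar t)].$$
So for small $\varepsilon$, $V(\bar t-\varepsilon)>B(\bar t)\ge V(x)$ for all $x\ge\bar t$. A positive mass of individuals is not optimizing, a contradiction. ∎

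**Proof of (iii).** Let $\theta$ be the given type. By the proof of Proposition 3 and Lemma 3, we can choose $v(x)=x-x^2/(nw)$ and an atomless $F$ with compact support in $[0,h)$ such that $\Gamma<0$ for $\theta$ when $G\equiv1$.

For $x$ in that support, let $k(x)=v'(w-x)/v'(x)\in(0,1)$. The type $(0,0,k(x))$ has $t=0$, and its function $B$ is uniquely maximized at $x$. Let $\nu$ be the distribution of this type when $x$ is drawn from $F$. Consider the population that puts mass $\eta$ on $\theta$ and distributes the rest according to $\nu$.

In any credible equilibrium, $G\ge1-\eta$ everywhere. So for the types drawn from $\nu$, $|V-B|\le\eta\,v(w)$ on $[0,h]$, and their optimal offers tend to $x$ as $\eta\to0$. Along any sequence of credible equilibria with $\eta\to0$, the distribution of offers therefore converges weakly to $F$. By Lemma 3, for all small $\eta$ the type $\theta$ has $\Gamma<0$ in every credible equilibrium. By Lemma 1, it is self-rejecting. ∎
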